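\documentclass{llncs}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\fine}{{\mbox{ }\nolinebreak\hfill{$\Box$}}}
\newcommand{\deriv}[1]{\xrightarrow{\;#1\;}}
\newcommand{\nat}{{\mathbb N}}
\newcommand{\trim}{\mathit{trim}}
\newcommand{\RT}{\mathit{RT}}
\newcommand{\sg}{\mathit{sg}}
\newcommand{\Spec}{\mathit{Spec}}
\newcommand{\Imp}{\mathit{Imp}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\qin}{\mathit{in}}
\newcommand{\qacc}{\mathit{acc}}
\newcommand{\qrej}{\mathit{rej}}
\newcommand{\lab}[1]{\mathsf{#1}}
\newcommand{\undo}[1]{\overline{\mathsf{#1}}}

\begin{document}
\pagestyle{headings}

\title{Place Bisimilarity up to Dead Transitions is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
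Place bisimilarity $\sim_p$ is decidable on finite Petri nets \cite{Gor21}, but it may
separate two nets that differ only in transitions that can never fire. We study the least
equivalence $\approx_p$ that contains $\sim_p$ and ignores such dead transitions.
We show that two nets are related by $\approx_p$ exactly when both arise from one finite net
by fusing places. Then we prove that $\approx_p$ is $\Sigma^0_1$-complete, already for safe
nets with at most six tokens and pre-sets of size at most two, one of the two nets being fixed.
The same holds if we start from d-place, i-place or i-d-place bisimilarity. In fact,
{\em every} relation between $\approx_p$ and equality of reversible traces (traces in which
events can also be undone) is undecidable on these nets. Moreover, no algorithm can reduce
safe nets, preserving their reversible traces, to within any function of the least size
attainable under $\approx_p$. Finally, on unbounded nets, no decidable equivalence contains
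$\sim_p$, equates sequential nets having the very same state graph, and preserves ordinary traces.
\end{abstract}

%
\section{Introduction}
%

Equivalence checking on finite Place/Transition Petri nets is hampered by Jan\v{c}ar's theorem
\cite{Jan95}, which makes the classical equivalences undecidable, from trace equivalence up to
fully-concurrent bisimilarity $\sim_{fc}$ \cite{BDKP91,Esp98}. {\em Place bisimilarity} $\sim_p$,
defined by Autant, Belmesk and Schnoebelen \cite{ABS91} after a proposal by Olderog \cite{Old},
escapes this theorem because its witnesses are relations on places. Gorrieri \cite{Gor21} proved
that it is decidable, together with three coarser variants: {\em d-place} ($\sim_d$),
{\em i-place} ($\sim_i$) and {\em i-d-place} ($\sim_{id}$) bisimilarity.

These equivalences share a drawback. Take the net with one token on $s_1$ and transitions
\[
s_1 \deriv{a} s_2, \qquad s_1 \deriv{b} s_3, \qquad s_2 \oplus s_3 \deriv{c} \theta .
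\]
The last transition is {\em dead}: no reachable marking enables it. Yet, if it is deleted, the
resulting net is not place bisimilar to the original one \cite{ABS91}. Van Glabbeek \cite{G15}
rejects $\sim_p$ on this ground, requiring that nets which differ only in their unreachable parts
be equivalent. Gorrieri \cite{Gor21} replies that $\sim_p$ is meant as a semantics of unmarked nets.
He also conjectures that $\sim_d$ is the coarsest decidable equivalence respecting causality and
branching time. This conjecture has to be read as being about natural equivalences, since one can
always merge two $\sim_{fc}$-equivalent classes without losing decidability. So a concrete question is
whether the one improvement that the critics ask for can be made: {\em can place bisimilarity be
enlarged so as to ignore dead transitions, and remain decidable?}

One may try to delete the dead transitions first, and then to check $\sim_p$. This is effective, but
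it separates some place bisimilar nets (Example~\ref{ex-trim}). The canonical candidate is
instead the least equivalence that contains $\sim_p$ and ignores dead transitions. We call it
{\em place bisimilarity up to dead transitions} and denote it by $\approx_p$; the equivalences
$\approx_d$, $\approx_i$ and $\approx_{id}$ are defined likewise. We show that $\approx_p$ has a simple
structure: two nets are equivalent if and only if a third finite net can be mapped to each of them by a
{\em fusion} of places (Theorem~\ref{th-span}).

Our main result is that this candidate is undecidable, and so is a whole interval above it.
A {\em reversible trace} is a sequence of actions in which one may also undo an event on which nothing
depends yet; we write $\sim_{rt}$ for equality of reversible traces. We construct one net $\Spec$ such
that, for every relation $\equiv$ with
\[
\approx_p \;\subseteq\; \equiv \;\subseteq\; \sim_{rt},
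\]
it is undecidable whether a given net $N$ satisfies $\Spec \equiv N$ (Theorem~\ref{th-main}).
Both nets are safe, never hold more than six tokens and have pre-sets of size at most two.
The interval contains $\approx_p$, $\approx_d$, $\approx_i$ and $\approx_{id}$, which are
all $\Sigma^0_1$-complete, and also hereditary history-preserving bisimilarity $\sim_{hhp}$ \cite{Bed91,JNW96};
see Figure~\ref{fig-diagram}. For $\approx_p$ the bound on the pre-sets is optimal, as $\approx_p$
coincides with $\sim_p$ on nets with singleton pre-sets. The construction also shows that
minimization of safe nets modulo $\approx_p$ cannot be approximated within any function of the optimum
(Theorem~\ref{th-min}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[yscale=0.85]
\node (p) at (3,4) {$\sim_p$};
\node (id) at (0.5,3) {$\sim_{id}$};
\node[draw] (ap) at (3,3) {$\approx_p$};
\node[draw] (aid) at (0.5,1.8) {$\approx_{id}$};
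\node[draw] (hhp) at (3,1.8) {$\sim_{hhp}$};
\node (cn) at (5.5,1.8) {$\sim_{cn}$};
\node[draw] (rt) at (1.75,0.6) {$\sim_{rt}$};
\node (fc) at (4.25,0.6) {$\sim_{fc}$};
\draw (p) -- (id); \draw (p) -- (ap); \draw (id) -- (aid);
\draw (ap) -- (aid); \draw (ap) -- (hhp); \draw (ap) -- (cn);
\draw (aid) -- (rt); \draw (hhp) -- (rt); \draw (hhp) -- (fc); \draw (cn) -- (fc);
\end{tikzpicture}
\caption{Inclusions among equivalences, finest on top. Theorem~\ref{th-main} applies to the boxed ones;
the others are decidable on safe nets.}
\label{fig-diagram}
\end{figure}

The closest earlier result is the undecidability of $\sim_{hhp}$ on safe nets, by Jurdzi\'nski, Nielsen
and Srba \cite{JNS03}. It concerns one point of our interval, and their reduction does not extend to the lower end:
its equivalent instances come from machines that do not halt, whereas $\approx_p$ is recursively enumerable.
As they do, we read a grid off two concurrent components. Generating each axis with three tokens follows
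Gimbert's proof for distributed games with six processes \cite{Gim22}, and distinguishing two structures by one
twisted bit is an idea of Cai, F\"urer and Immerman \cite{CFI92}. What has to be shown here is that, when the
machine accepts, the twist can be removed within finite nets by place bisimulations and dead transitions alone.

On safe nets the upper end $\sim_{rt}$ cannot be replaced by ordinary trace equivalence: both $\sim_{fc}$
and causal-net bisimilarity $\sim_{cn}$ contain $\approx_p$ and are decidable there \cite{Vog91,CG21}.
It is stated in \cite[Theorem~2]{GL25} that $\sim_{cn}$ also matches backward moves, which would be incompatible with
our theorem; Example~\ref{ex-cn} is a small counterexample to that statement.
On unbounded nets, we do reach ordinary traces under a second reading of van Glabbeek's requirement, namely that
sequential nets with identical state graphs be equivalent (Theorem~\ref{th-graph}).
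That proof uses the nets of \cite{Jan95}, and analyzes their equivalent instances by means of place bisimulations.

Section~\ref{sec-def} fixes the notation for nets and their equivalences.
Section~\ref{sec-dead} introduces and characterizes $\approx_p$.
Section~\ref{sec-rt} shows that $\approx_{id}$ preserves reversible traces.
Section~\ref{sec-undec} contains the main theorem and its consequences.
Section~\ref{sec-graph} deals with state graphs, and Section~\ref{sec-conc} discusses further related
work and some open problems.

%
\section{Petri Nets}\label{sec-def}
%

We mostly adopt the notation of \cite{Gor21}. Multiset union, difference and inclusion are written
$\oplus$, $\ominus$ and $\subseteq$, and $\theta$ is the empty multiset. Sets and single elements are regarded
as multisets, and functions on places are extended additively to multisets.

\begin{definition}{\bf (Net)}
A {\em net} is a triple $N = (S, T, m_0)$, where $S$ is a finite set of places, the initial marking $m_0$ is a
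multiset over $S$, and $T$ is a finite set of transitions $(u, a, v)$, also written $u \deriv{a} v$. The
{\em pre-set} $u \neq \theta$ and the {\em post-set} $v$ are multisets over $S$, and $a$ is a label.
The transition is {\em enabled} at a marking $m$ if $u \subseteq m$, and firing it yields $(m \ominus u) \oplus v$.

A multiset is {\em coverable} if it is included in a marking reachable from $m_0$. A transition is {\em dead} if its
pre-set is not coverable. The net is {\em safe} if its reachable markings are sets, and {\em sequential} if
$u \oplus u'$ is not coverable for any two (possibly equal) pre-sets $u, u'$.
The {\em state graph} has the reachable markings as nodes, $m_0$ as root, and an edge $(m, a, m')$ whenever
some $a$-labeled transition leads from $m$ to $m'$. The {\em traces} are the label sequences of its paths from $m_0$.
\fine
\end{definition}

\subsection{Equivalences Based on Place Relations}

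A relation between the markings of two nets is an {\em interleaving bisimulation} if, for every related pair, each
firing from either marking is matched by an equally labeled firing from the other, with related results.

\begin{definition}{\bf (Place bisimilarity and its variants \cite{ABS91,AS92,Gor21})}
Let $N_k = (S_k, T_k, m_{0k})$, for $k = 1,2$, and let $R \subseteq (S_1 \cup \{\theta\}) \times (S_2 \cup \{\theta\})$.
Its {\em additive closure} $R^\oplus$ consists of all componentwise sums of finitely many pairs of $R$, with repetitions allowed.

$R$ is an {\em i-d-place bisimulation} if $R^\oplus$ is an interleaving bisimulation. It is a {\em d-place bisimulation}
if, in addition, the matching transition can always be chosen so that $R^\oplus$ relates the two pre-sets and the two post-sets.
When $R \subseteq S_1 \times S_2$, these are called {\em i-place bisimulation} and {\em place bisimulation}, respectively.
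For $x \in \{id, d, i, p\}$, we write $N_1 \sim_x N_2$ if $(m_{01}, m_{02}) \in R^\oplus$ for some $R$ of the corresponding kind.
\fine
\end{definition}

These are the relations of \cite{Gor21} applied to the two initial markings in the disjoint union of the nets. All four are
decidable \cite{Gor21}, and all lie between $\sim_p$ and $\sim_{id}$. We use the following local characterization.

\begin{lemma}\label{lem-local}{\rm \cite[Lemma~1]{Gor21}}
A relation $R \subseteq S_1 \times S_2$ is a place bisimulation if and only if every $(u_1, u_2) \in R^\oplus$ satisfies:
\begin{itemize}
\item[{\rm (T)}] for each $(u_1, a, v_1) \in T_1$ there is $(u_2, a, v_2) \in T_2$ with $(v_1, v_2) \in R^\oplus$, and symmetrically. \fine
\end{itemize}
\end{lemma}

\subsection{Causal and Reversible Semantics}

\begin{definition}{\bf (Process)}
A {\em causal net} $C$ is a finite acyclic net with arcs of weight one, in which each place ({\em condition}) is produced by
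at most one transition ({\em event}) and consumed by at most one. We write $\pre{e}$, $l(e)$ and $\post{e}$ for the pre-set,
label and post-set of an event $e$. The initial marking is the set $Min(C)$ of conditions with no producer, and $Max(C)$
is the set of conditions with no consumer.

A {\em process} of $N = (S, T, m_0)$ is a pair $(C, \rho)$, where $\rho$ maps conditions to places, $\rho(Min(C)) = m_0$, and
$(\rho(\pre{e}), l(e), \rho(\post{e})) \in T$ for every event $e$.
\fine
\end{definition}

Firing all the events of $C$, in any order compatible with its arcs, leads from $Min(C)$ to $Max(C)$. In particular,
$\rho(Max(C))$ is reachable in $N$.

\begin{definition}{\bf (Reversible trace)}
A {\em forward move} of $(C, \rho)$, labeled $a$, chooses $X \subseteq Max(C)$ and $(\rho(X), a, v) \in T$, and adds an $a$-labeled
event with pre-set $X$ and with a post-set of fresh conditions mapped to $v$. A {\em backward move}, labeled $\overline{a}$,
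chooses an $a$-labeled event $e$ with $\post{e} \subseteq Max(C)$, and removes $e$ and $\post{e}$.

The set $\RT(N)$ of {\em reversible traces} consists of the label sequences of finite sequences of moves starting from a process
without events. We write $N_1 \sim_{rt} N_2$ if $\RT(N_1) = \RT(N_2)$.
\fine
\end{definition}

Three further equivalences appear only for comparison. Each is defined by a bisimulation game on pairs of processes, which
starts from processes without events. For {\em fully-concurrent bisimilarity} $\sim_{fc}$ \cite{BDKP91}, forward moves are matched
so that the matching of events is an isomorphism of labeled causal orders. For {\em causal-net bisimilarity} $\sim_{cn}$ \cite{G15,Gor21},
they are matched so that the two processes always have the same causal net. In the {\em hereditary} versions of these games, matched
events can also be undone together. The hereditary version of $\sim_{fc}$ is $\sim_{hhp}$. Both hereditary equivalences clearly imply $\sim_{rt}$.

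%
\section{Place Bisimilarity up to Dead Transitions}\label{sec-dead}
%

\begin{definition}{\bf (Equivalences up to dead transitions)}
The net $\trim(N)$ is obtained from $N$ by deleting the dead transitions and the places that are not coverable.
We write $N \doteq N'$ if $\trim(N) = \trim(N')$. For $x \in \{p, d, i, id\}$, we denote by $\approx_x$ the least
equivalence on nets that contains $\sim_x$ and $\doteq$.
\fine
\end{definition}

Coverability is decidable \cite{KM69}, hence so is $\doteq$. Therefore each $\approx_x$ is recursively enumerable: one searches for a finite
chain of nets in which consecutive ones are related by $\sim_x$ or by $\doteq$.

\begin{example}\label{ex-trim}
Let $N_1$ have initial marking $s_1$ and transitions $s_1 \deriv{a} s_2 \oplus s_3$ and $s_2 \oplus s_3 \deriv{b} s_4$.
Let $N_2$ have initial marking $s_5$ and transitions $s_5 \deriv{a} 2 \cdot s_6$ and $2 \cdot s_6 \deriv{b} s_7$.
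As noted in \cite{Gor21}, $N_1 \not\sim_p N_2$: the pair $(s_2, s_6)$ is needed, and (T) fails for $(2 \cdot s_2, 2 \cdot s_6)$.
Now let $N_1'$ be $N_1$ with the dead transitions $2 \cdot s_2 \deriv{b} s_4$ and $2 \cdot s_3 \deriv{b} s_4$ added.
Then $\{(s_1,s_5), (s_2,s_6), (s_3,s_6), (s_4,s_7)\}$ shows that $N_1' \sim_p N_2$.
So $N_1 \approx_p N_2$. Note that $N_1' \sim_p N_2$ although $\trim(N_1') \not\sim_p \trim(N_2)$.
\fine
\end{example}

\subsection{Fusions and their Properties}

\begin{definition}{\bf (Fusion)}
A {\em fusion} from $N = (S, T, m_0)$ to $N' = (S', T', m_0')$ is a function $f: S \to S'$ such that $f(m_0) = m_0'$ and, for every
$u$ coverable in $N$:
\begin{itemize}
\item[{\rm (F1)}] if $(u, a, v) \in T$, then $(f(u), a, f(v)) \in T'$;
\item[{\rm (F2)}] if $(f(u), a, v') \in T'$, then $(u, a, v) \in T$ for some $v$ with $f(v) = v'$. \fine
\end{itemize}
\end{definition}

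By (F1), $f$ maps reachable markings to reachable markings, and so coverable multisets to coverable multisets.
It follows that the composition of two fusions is a fusion.

\begin{lemma}\label{lem-fusion}
If there is a fusion from $N$ to $N'$, then $N \doteq N^+ \sim_p N'$ for some net $N^+$.
\proof
Add to $S$ a fresh copy $\hat{s}$ of each $s \in S'$, and extend the fusion $f$ by $f(\hat{s}) = s$, so that it becomes surjective.
The net $N^+$ has this set of places and the initial marking of $N$. Its transitions are the non-dead transitions of $N$, together
with all $(u, a, v)$ such that $u$ is not a coverable multiset of $N$ and $(f(u), a, f(v)) \in T'$.
These are finitely many, because $f$ preserves the size of multisets.

No new transition is enabled at a reachable marking of $N$. Hence the two nets have the same reachable markings, and $N \doteq N^+$.
The additive closure of the graph of $f$ consists of the pairs $(u, f(u))$. If $u$ is coverable in $N$, then (T) follows from (F1) and (F2).
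Otherwise it follows from the definition of the new transitions and the surjectivity of $f$. By Lemma~\ref{lem-local}, $N^+ \sim_p N'$.
\fine
\end{lemma}

\subsection{A Characterization}

\begin{theorem}\label{th-span}{\bf (One intermediate net suffices)}
The following are equivalent:
\begin{enumerate}
\item $N_1 \approx_p N_2$;
\item some net $N$ has a fusion to $N_1$ and a fusion to $N_2$;
\item $N_1 \sim_p N_1' \doteq N_2' \sim_p N_2$ for some nets $N_1'$ and $N_2'$.
\end{enumerate}
\proof
Two applications of Lemma~\ref{lem-fusion} show that 2 implies 3, and 3 implies 1 by definition.
Write $N_1 \bowtie N_2$ if 2 holds. This relation is reflexive and symmetric. It contains $\doteq$, because the inclusion of places
is a fusion from $\trim(N)$ to $N$. It remains to prove that it contains $\sim_p$ and is transitive. Both facts follow from this claim:
\begin{quote}
Let $R \subseteq S_1 \times S_2$ with $(m_{01}, m_{02}) \in R^\oplus$. If (T) holds for all $(u_1, u_2) \in R^\oplus$ such that
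$u_1$ is coverable in $N_1$ and $u_2$ is coverable in $N_2$, then $N_1 \bowtie N_2$.
\end{quote}
To prove the claim, let $N$ have the pairs in $R$ as places, with projections $f_1$ and $f_2$. Its initial marking is any multiset over $R$ that projects
to $m_{01}$ and $m_{02}$. Its transitions are all $(u, a, v)$ such that $(f_k(u), a, f_k(v)) \in T_k$ for $k = 1, 2$.
Then (F1) holds for both projections, so they preserve coverability. Let $u$ be coverable in $N$ and $(f_1(u), a, v_1) \in T_1$.
By (T), there is $(f_2(u), a, v_2) \in T_2$ with $(v_1, v_2) \in R^\oplus$. Any multiset $v$ over $R$ that projects to $v_1$ and $v_2$
gives a transition $(u, a, v)$ of $N$. This proves (F2) for $f_1$, and the case of $f_2$ is symmetric.

The claim and Lemma~\ref{lem-local} give $\sim_p \;\subseteq\; \bowtie$. For transitivity, let $N$ witness $N_1 \bowtie N_2$, let $N'$
witness $N_2 \bowtie N_3$, and let $f$ and $f'$ be their fusions to $N_2$. Put $R = \{(s, s') : f(s) = f'(s')\}$, so that
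$R^\oplus = \{(u, u') : f(u) = f'(u')\}$. It relates the initial markings of $N$ and $N'$. For coverable $u$ and $u'$, each half of (T)
follows from (F1) for one fusion and (F2) for the other. By the claim, some net has fusions to $N$ and $N'$, and so, by composition, to $N_1$ and $N_3$.
\fine
\end{theorem}

It follows that $\approx_p$ fully respects causality and branching time. Indeed, given fusions $f_1$ and $f_2$ from $N$, consider the pairs of
processes $(C, f_1 \circ \rho)$ and $(C, f_2 \circ \rho)$, where $(C, \rho)$ is a process of $N$. A forward move of either component lifts to
$(C, \rho)$ by (F2), and then projects to the other component by (F1). These pairs are also closed under backward moves.
Hence $\approx_p$ implies the hereditary version of $\sim_{cn}$, and therefore both $\sim_{cn}$ and $\sim_{hhp}$.

\begin{corollary}\label{cor-bpp}
If all the pre-sets of $N_1$ and $N_2$ have size one, then $N_1 \approx_p N_2$ if and only if $N_1 \sim_p N_2$.
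\proof
Given fusions $f_1$ and $f_2$ from $N$, let $R$ consist of the pairs $(f_1(s), f_2(s))$ with $s$ a coverable place of $N$.
Then $R^\oplus$ relates the initial markings. Condition (T) is vacuous except on the pairs of $R$ itself. There it follows from (F2) and (F1),
as the post-set of a non-dead transition contains only coverable places. The converse is trivial.
\fine
\end{corollary}

%
\section{Reversible Traces are Preserved}\label{sec-rt}
%

The equivalences $\sim_i$ and $\sim_{id}$ do not respect causality \cite{Gor21}. Nevertheless, they allow each process to be imitated by one with no
more dependencies, and this is enough to imitate its backward moves.

\begin{theorem}\label{th-rt}
For each $x \in \{p, d, i, id\}$, we have $\approx_p \;\subseteq\; \approx_x \;\subseteq\; \sim_{rt}$.
\proof
The first inclusion is clear. As $N$ and $\trim(N)$ have the same processes, by symmetry it suffices to show that $N_1 \sim_{id} N_2$ implies
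$\RT(N_1) \subseteq \RT(N_2)$. Let $R$ be an i-d-place bisimulation witnessing $N_1 \sim_{id} N_2$.

Say that a process $(C_2, \rho_2)$ of $N_2$ {\em follows} a process $(C_1, \rho_1)$ of $N_1$ if there are a label-preserving bijection $g$ from the events of
$C_1$ to those of $C_2$, and a function $h$ sending each condition of $C_1$ to a condition of $C_2$ or to $\theta$, such that (all inclusions being of multisets):
\begin{itemize}
\item[$(a)$] $(\rho_1(b), \rho_2(h(b))) \in R$ for every condition $b$ of $C_1$;
\item[$(b)$] $h(Min(C_1)) \subseteq Min(C_2)$;
\item[$(c)$] $\pre{g(e)} \subseteq h(\pre{e})$ and $h(\post{e}) \subseteq (h(\pre{e}) \ominus \pre{g(e)}) \oplus \post{g(e)}$ for every event $e$ of $C_1$.
\end{itemize}
For processes without events, $h$ is read off a decomposition of $(m_{01}, m_{02})$ into pairs of $R$, ignoring the pairs whose first component is $\theta$.

We first observe:
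\begin{quote}
$(*)$ If $e_1 \ldots e_k$ is a firing sequence of $C_1$ reaching $M_1$, then $g(e_1) \ldots g(e_k)$ is a firing sequence of $C_2$ reaching some $M_2 \supseteq h(M_1)$.
\end{quote}
The base case is $(b)$. If $e$ is enabled at $M_1$, then $\pre{g(e)} \subseteq h(\pre{e}) \subseteq h(M_1) \subseteq M_2$, and by $(c)$
\[
(h(M_1) \ominus h(\pre{e})) \oplus h(\post{e}) \;\subseteq\; (M_2 \ominus \pre{g(e)}) \oplus \post{g(e)} .
\]
This proves $(*)$. In particular, $h(Max(C_1)) \subseteq Max(C_2)$.

Suppose that $(C_1, \rho_1)$ moves forward, adding an event $e$ for the transition $(u, a, v)$. Then $X = h(\pre{e}) \subseteq Max(C_2)$, and
$(u, \rho_2(X)) \in R^\oplus$ by $(a)$. Hence some transition $(u', a, v')$ of $N_2$ leads from $\rho_2(X)$ to a marking $m'$ with $(v, m') \in R^\oplus$.
Add to $C_2$ an event $g(e)$ for this transition, with pre-set included in $X$. The set $(X \ominus \pre{g(e)}) \oplus \post{g(e)}$ is mapped to $m'$.
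So a decomposition of $(v, m')$ into pairs of $R$ extends $h$ to $\post{e}$ in agreement with $(a)$ and $(c)$.

Suppose that $(C_1, \rho_1)$ moves backward, removing $e$. Some firing sequence of all the events of $C_1$ ends with $e$. By $(*)$, some firing sequence
of all the events of $C_2$ ends with $g(e)$, so $g(e)$ can be removed too. Each condition $b \notin \post{e}$ of $C_1$ is marked at some point before $e$ fires.
Thus $h(b)$ is $\theta$ or is marked at some point before $g(e)$ fires, and so it is not removed. Hence $g$ and $h$ restrict to the smaller processes.

In both cases the move is imitated with the same label, and the new process of $N_2$ follows the new process of $N_1$. The theorem follows by induction.
\fine
\end{theorem}

By contrast, $\sim_{cn}$ does not preserve reversible traces.

\begin{example}\label{ex-cn}
For a matrix $H$ with entries in $\{c, d\}$, let $N_H$ have initial marking $r \oplus s$ and, for each row $i$ and column $j$, the transitions
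$r \deriv{a} r_i$, $\; s \deriv{b} s_j$ and $r_i \oplus s_j \deriv{H_{ij}} \theta$. Take
\[
H = \begin{pmatrix} c & c \\ c & d \end{pmatrix}, \qquad
H' = \begin{pmatrix} c & c & c \\ c & d & c \\ c & c & d \end{pmatrix}.
\]
In both matrices the sets of entries of the rows are $\{c\}$ and $\{c, d\}$, and the same is true of the columns. Pair $r$ with $r$ and $s$ with $s$.
The first move picks a row or a column; answer it by one with the same set of entries. The second move picks an entry of that line; answer it by an equal entry.
The last moves then agree, and so $N_H \sim_{cn} N_{H'}$.

However, $a\, b\, d\, \overline{d}\, \overline{b}\, b\, c\, \overline{c}\, \overline{a}\, a\, d$ is a reversible trace of $N_{H'}$, through the positions
$(2,2)$, $(2,3)$, $(3,3)$. In $N_H$ it would have to visit $(2,2)$ and then $(2,1)$, and column $1$ contains no $d$.
So $\sim_{cn}$ implies neither $\sim_{rt}$, nor $\sim_{hhp}$, nor its own hereditary version, contrary to \cite[Theorem~2]{GL25}.
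The conclusion of \cite{GL25} that $\sim_p$ is reversible remains true, by the remark after Theorem~\ref{th-span}.
\fine
\end{example}

%
\section{Place Bisimilarity up to Dead Transitions is Undecidable}\label{sec-undec}
%

Our nets can create a token standing for any configuration of a two-counter machine, and they attach an arbitrary bit to it. Two tokens for consecutive
configurations can synchronize if their bits agree. A token for an initial or a rejecting configuration can perform a test if its bit is $0$.
The net $\Imp_n$ behaves like $\Spec$, except that the test at the initial configuration with input $n$ asks for the bit $1$.
If the machine accepts $n$, this difference disappears by exchanging the two bits on a finite set of configurations.
If it rejects $n$, a reversible trace exposes the difference by walking along the run.

\subsection{A Two-counter Machine}

Let $\sg(0) = 0$ and $\sg(i) = 1$ for $i > 0$.

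\begin{definition}{\bf (Diagonal machine)}
A {\em diagonal machine} consists of a finite set $Q$ of states and a partial function $\delta: Q \times \{0,1\}^2 \to Q \times \{-1,+1\}^2$.
Its {\em configurations} are the triples in $Q \times \nat \times \nat$, and it has the step $(q, i, j) \to (q', i + d_1, j + d_2)$ whenever
$\delta(q, \sg(i), \sg(j)) = (q', d_1, d_2)$. We require that $\delta$ never decrements a counter whose value is zero.
\fine
\end{definition}

Let $\varphi_z$ be the $z$-th partial computable function. We use the following classical facts \cite{Rog67}. The sets $\{z : \varphi_z(z) = 0\}$ and
$\{z : \varphi_z(z) = 1\}$ are effectively inseparable. Hence a set that contains the first and is disjoint from the second is undecidable, and it is $\Sigma^0_1$-complete
(under many-one reductions) if it is recursively enumerable. The same is then true of every set that {\em separates}
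\[
\Acc = \{3^z : \varphi_z(z) = 0\} \quad \mbox{ from } \quad \Rej = \{3^z : \varphi_z(z) = 1\},
\]
i.e., that contains $\Acc$ and is disjoint from $\Rej$.

\begin{lemma}\label{lem-machine}
There is a diagonal machine with distinct states $\qin$, $\qacc$, $\qrej$, the last two having no steps, such that the run from $(\qin, n, 0)$ ends in state $\qacc$
if $n \in \Acc$, and in state $\qrej$ if $n \in \Rej$. Moreover, for each $n \in \Acc$ there is a finite set $F$ of configurations such that:
\begin{itemize}
\item[$(i)$] for every step $\kappa \to \kappa'$, we have $\kappa \in F$ if and only if $\kappa' \in F$;
\item[$(ii)$] no configuration in $F$ has state $\qrej$;
\item[$(iii)$] $(\qin, i, 0) \in F$ if and only if $i = n$.
\end{itemize}
\proof
Take a deterministic register program \cite{Min67}, with registers $r_1, \ldots, r_k$ and the usual increment and test-and-decrement instructions, that works as follows.
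It rejects unless initially $r_2 = \ldots = r_k = 0$. Otherwise it computes $\varphi_z(z)$, where $z$ is the initial content of $r_1$, keeping a copy of $z$.
If the result is $0$, it accepts with $z$ in $r_1$; on any other result, it rejects.

Fix primes $3 = p_1 < \ldots < p_k < p$. A positive integer $x$ represents the contents given by the exponents of $p_1, \ldots, p_k$ in $x$; its other prime
factors are ignored. An instruction is executed by multiplying $x$ by a fraction $\mu/\nu$. This fraction is $p_s/1$ to increment $r_s$, it is $p/p_s$ to decrement $r_s$,
and it is $1/1$ when a test finds zero. In all cases $\mu$ and $\nu$ are odd, $\mu \geq \nu$, and $\nu$ divides $x$. The fraction and the next instruction are determined by
the current instruction and by $x$ modulo $p_1 \cdots p_k$.

The diagonal machine simulates one instruction from the counters $(x, 0)$ in two phases. First it repeats the move $(-1, +1)$ until the first counter is zero,
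counting modulo $p_1 \cdots p_k$ in its finite control. Then it repeats a block of $(\mu - \nu)/2$ moves $(+1, +1)$ followed by $(\mu + \nu)/2$ moves $(+1, -1)$.
Each block adds $(\mu, -\nu)$ to the counters. When the second counter is zero at the end of a block, the counters are $(x\mu/\nu, 0)$, and the next move begins the
simulation of the next instruction. Accepting and rejecting are simulated by one move $(+1, +1)$ into $\qacc$ and $\qrej$, respectively.
State $\qin$ begins the simulation of the first instruction, and has no step if the first counter is zero. The first statement follows.

Let $n \in \Acc$, let $\kappa_n$ be the last configuration of the run from $(\qin, n, 0)$, and let $F$ be the set of all configurations from which $\kappa_n$ is reachable in zero or more steps.
The move $(-1, -1)$ is never used, so no step decreases the sum of the counters. Hence $F$ is finite. Property $(i)$ holds because the machine is deterministic and $\kappa_n$ has no step.
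Property $(ii)$ holds because $\qrej$ has no step.

For $(iii)$, let $(\qin, i, 0) \in F$. Then $i > 0$, and the program accepts from the contents represented by $i$, with the same final value of $x$ as from $n$.
So $r_2, \ldots, r_k$ were initially zero, and $r_1$, which is restored on acceptance, was the same as for $n$. The two computations therefore execute the same instructions,
and multiply $i$ and $n$ by the same factor. Hence $i = n$.
\fine
\end{lemma}

This machine is fixed for the rest of the paper.

\subsection{The Nets}

For $K \geq 1$, a {\em $K$-index} is a natural number, with the convention that two numbers $i, i' \geq K$ denote the same index if $i \equiv i' \pmod 3$.
There are $K + 3$ indices. The successor $i + 1$, the residue $i \bmod 3$, the value $\sg(i)$, and membership in a subset of $\{0, \ldots, K-1\}$ are all well defined on indices.
Note that $i$ and $i + 1$ are always distinct indices.

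\begin{definition}\label{def-grid}{\bf (Grid net)}
Let $K \geq 1$ and $P \subseteq \{0, \ldots, K - 1\}$. The net $G(K, P)$ has the places $X_i$, $x_i$, $Y_j$, $y_j$ and the {\em cell} places $c(q, i, j, \beta)$, for all
$K$-indices $i, j$, states $q \in Q$ and bits $\beta \in \{0, 1\}$. Its initial marking is $X_0 \oplus x_0 \oplus x_1 \oplus Y_0 \oplus y_0 \oplus y_1$.
Writing $\langle q, i, j\rangle$ for the label $(q, i \bmod 3, j \bmod 3)$, its transitions are all those of the following forms:
\[
\begin{array}{rcll}
X_i \oplus x_i & \deriv{\lab{right}} & X_{i+1} \oplus x_{i+2} \\
Y_j \oplus y_j & \deriv{\lab{up}} & Y_{j+1} \oplus y_{j+2} \\
x_i \oplus y_j & \deriv{\langle q,i,j\rangle} & c(q, i, j, \beta) \\
c(q, i, j, \beta) \oplus c(q', i', j', \beta) & \deriv{\lab{next}} & \theta & \mbox{ if } (\dagger) \mbox{ holds} \\
c(\qin, i, 0, 0) & \deriv{\lab{first}} & \theta & \mbox{ if } i \notin P \\
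c(\qin, i, 0, 1) & \deriv{\lab{first}} & \theta & \mbox{ if } i \in P \\
c(\qrej, i, j, 0) & \deriv{\lab{last}} & \theta
\end{array}
\]
where the side condition is that, for some $d_1$ and $d_2$,
\begin{equation}
\delta(q, \sg(i), \sg(j)) = (q', d_1, d_2), \quad i' \equiv i + d_1, \quad j' \equiv j + d_2 \pmod 3. \tag{$\dagger$}
\end{equation}
We put $\Spec = G(1, \emptyset)$ and $\Imp_n = G(n + 1, \{n\})$.
\fine
\end{definition}

Condition $(\dagger)$ compares only residues. The next lemma ensures that two cell tokens which are present together are really adjacent.
Say that a token on $x_i$ or on $c(q, i, j, \beta)$ has {\em column} $i$, and that a token on $y_j$ or on $c(q, i, j, \beta)$ has {\em row} $j$.

\begin{lemma}\label{lem-window}
Each reachable marking of $G(K, P)$ has exactly one token on the $X$-places, say on $X_k$, and exactly one on the $Y$-places, say on $Y_l$.
The multiset of the columns of its tokens is included in $\{k, k+1\}$, and the multiset of their rows is included in $\{l, l+1\}$.
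In particular, $G(K, P)$ is safe and never holds more than six tokens.
\proof
The property holds initially. A $\lab{right}$-transition replaces $X_k$ by $X_{k+1}$, removes column $k$ and adds column $k + 2$; an $\lab{up}$-transition acts likewise on rows.
Creating a cell token preserves both multisets, and the remaining transitions only decrease them. The last statement follows because every token outside the $X$- and $Y$-places has a column or a row.
\fine
\end{lemma}

\subsection{Accepted Inputs}

\begin{lemma}\label{lem-twist}
Let $K \geq L \geq 1$ and $P \subseteq \{0, \ldots, L-1\}$. Let $F$ be a set of configurations whose counters are all smaller than $K$, which satisfies $(i)$ and $(ii)$
of Lemma~\ref{lem-machine}, and such that $P = \{i : (\qin, i, 0) \in F\}$. Then there is a fusion from $G(K, \emptyset)$ to $G(L, P)$.
\proof
Let $\chi$ be the characteristic function of $F$. It is well defined on $K$-indices, since it vanishes when a counter is at least $K$.
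Numbers that denote the same $K$-index also denote the same $L$-index. So we can let $f$ send each of $X_i$, $x_i$, $Y_j$, $y_j$ to the place with the same name, and put
\[
f(c(q, i, j, \beta)) = c\big(q,\, i,\, j,\, (\beta + \chi(q, i, j)) \bmod 2\big).
\]
This function preserves the initial marking, the kind of each place, and the residues and the values of $\sg$ of the indices.
We check (F1) and (F2) for a coverable $u$. Unless $u$ has one of the following shapes, neither $u$ nor $f(u)$ is a pre-set.
\begin{enumerate}
\item $u = X_i \oplus x_{i'}$. By Lemma~\ref{lem-window}, $i'$ is $i$ or $i + 1$. In the first case, each of $u$ and $f(u)$ is the pre-set of exactly one transition, and $f$ maps the one to the other.
In the second case, neither is a pre-set. The case $u = Y_j \oplus y_{j'}$ is the same.

\item $u = x_i \oplus y_j$. For each $q$, both $u$ and $f(u)$ are the pre-set of two transitions labeled $\langle q, i, j\rangle$, one for each bit. The function $f$ maps the former two bijectively to the latter two.

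\item $u = c(q, i, j, \beta) \oplus c(q', i', j', \beta')$. For either order of the two tokens, $(\dagger)$ has the same truth value in $u$ and in $f(u)$. If it fails for both orders, neither multiset is a pre-set.
So assume that it holds in the order written. By Lemma~\ref{lem-window}, the indices can be represented by natural numbers with $|i' - i| = |j' - j| = 1$.
Since $1 \not\equiv -1 \pmod 3$, condition $(\dagger)$ gives $i' = i + d_1$ and $j' = j + d_2$. Thus $(q, i, j) \to (q', i', j')$ is a step of the machine, and
$\chi(q, i, j) = \chi(q', i', j')$ by $(i)$. Hence the bits agree in $u$ if and only if they agree in $f(u)$. So $u \deriv{\lab{next}} \theta$ is a transition if and only if $f(u) \deriv{\lab{next}} \theta$ is.

\item $u = c(q, i, j, \beta)$. Only the labels $\lab{first}$ and $\lab{last}$ are possible, and the post-set is $\theta$. In both nets, $\lab{first}$ requires $q = \qin$ and $j = 0$.
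Then $f$ changes the bit exactly when $i \in P$, so in both nets the transition exists if and only if $\beta = 0$. In both nets, $\lab{last}$ requires $q = \qrej$.
Then $f$ keeps the bit, by $(ii)$, and again both transitions exist if and only if $\beta = 0$. \fine
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop-acc}
If $n \in \Acc$, then $\Spec \approx_p \Imp_n$.
\proof
Take $F$ from Lemma~\ref{lem-machine}, and $K$ larger than all the counters in $F$; in particular, $K \geq n + 1$. Lemma~\ref{lem-twist} gives a fusion from $G(K, \emptyset)$ to $\Imp_n$.
Applied to the empty set of configurations, it also gives a fusion from $G(K, \emptyset)$ to $\Spec$. Now apply Theorem~\ref{th-span}.
\fine
\end{proposition}

\subsection{Rejected Inputs}

\begin{proposition}\label{prop-rej}
For each $n \in \Rej$ there is a word $w_n$ such that, for every grid net $G(K, P)$, we have $w_n \in \RT(G(K, P))$ if and only if $n \notin P$.
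\proof
Let $(q_t, i_t, j_t)$, for $t = 0, \ldots, k$, be the run from $(\qin, n, 0)$, so that $q_k = \qrej$. Write $a_t$ for the label $\langle q_t, i_t, j_t\rangle$, and define
\[
w_n = \lab{right}^n \; a_0 \; \lab{first} \; \undo{first} \; W_0 \cdots W_{k-1} \; \lab{last},
\qquad
W_t = D_t \; a_{t+1} \; \lab{next} \; \undo{next} \; \overline{a_t} \; I_t .
\]
Here $D_t$ consists of $\undo{right}$ if $i_{t+1} < i_t$, followed by $\undo{up}$ if $j_{t+1} < j_t$. Similarly, $I_t$ consists of $\lab{right}$ if $i_{t+1} > i_t$,
followed by $\lab{up}$ if $j_{t+1} > j_t$.

Say that a process is {\em at stage $t$ with bit $\beta$} if its events are $i_t$ $\lab{right}$-events, $j_t$ $\lab{up}$-events and one $a_t$-event, and its maximal conditions are mapped to
\[
X_{i_t} \oplus x_{i_t + 1} \oplus Y_{j_t} \oplus y_{j_t + 1} \oplus c(q_t, i_t, j_t, \beta).
\]
The prefix $\lab{right}^n$ leads to $X_n \oplus x_n \oplus x_{n+1} \oplus Y_0 \oplus y_0 \oplus y_1$. The residues in $a_0$ force the next event to consume $x_n$ and $y_0$.
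It leads to stage $0$ with a freely chosen bit $\beta_0$. Then $\lab{first}\;\undo{first}$ can be executed if and only if $\beta_0 = 1$ and $n \in P$, or $\beta_0 = 0$ and $n \notin P$; it leaves the process unchanged.

We claim that from stage $t < k$ with bit $\beta$ the word $W_t$ can be executed, and that every execution of it leads to stage $t + 1$ with the same bit.

Suppose that $i_{t+1} = i_t - 1$, so that $i_t \geq 1$. The $\lab{right}$-events form a chain through the $X$-conditions, and only the last of them may be undone.
It can indeed be undone, since it produced the maximal conditions on $X_{i_t}$ and $x_{i_t + 1}$. Undoing it replaces them by $X_{i_t - 1}$ and $x_{i_t - 1}$.
If instead $i_{t+1} = i_t + 1$, then $D_t$ leaves these tokens alone. The same applies to rows. So, after $D_t$, the only tokens on $x$- and $y$-places are on $x_{i_{t+1}}$ and $y_{j_{t+1}}$.

The move $a_{t+1}$ consumes them and produces $c(q_{t+1}, i_{t+1}, j_{t+1}, \beta')$, for either bit $\beta'$. The two cell tokens satisfy $(\dagger)$, so $\lab{next}\;\undo{next}$ can be executed if and only if $\beta' = \beta$.
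Since $i_t \not\equiv i_{t+1} \pmod 3$, we have $a_t \neq a_{t+1}$. Thus $\overline{a_t}$ undoes the older cell event and releases $x_{i_t}$ and $y_{j_t}$.
If $i_{t+1} = i_t - 1$, we now have $X_{i_{t+1}} \oplus x_{i_{t+1} + 1}$. Otherwise we have $X_{i_t} \oplus x_{i_t}$, which the move $\lab{right}$ in $I_t$ turns into $X_{i_{t+1}} \oplus x_{i_{t+1} + 1}$.
The same applies to rows, and the claim follows.

Finally, $\lab{last}$ can be executed at stage $k$ if and only if the bit is $0$. So $w_n$ can be executed if and only if $\lab{first}$ allows $\beta_0 = 0$, i.e., if and only if $n \notin P$.
\fine
\end{proposition}

\subsection{The Main Theorem and its Consequences}

\begin{theorem}\label{th-main}{\bf (Undecidability)}
Let $\equiv$ be any relation on nets with $\approx_p \;\subseteq\; \equiv \;\subseteq\; \sim_{rt}$. It is undecidable whether $\Spec \equiv N$, given a safe net $N$ that never holds more than
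six tokens and whose pre-sets and post-sets have size at most two. The fixed net $\Spec$ obeys the same restrictions. If $\equiv$ is one of $\approx_p$, $\approx_d$, $\approx_i$, $\approx_{id}$, the problem is $\Sigma^0_1$-complete.
\proof
The net $\Imp_n$ is computable from $n$, and all grid nets obey the restrictions, by Definition~\ref{def-grid} and Lemma~\ref{lem-window}.
If $n \in \Acc$, then $\Spec \equiv \Imp_n$ by Proposition~\ref{prop-acc}. If $n \in \Rej$, then $w_n \in \RT(\Spec) \setminus \RT(\Imp_n)$ by Proposition~\ref{prop-rej}, and so $\Spec \not\equiv \Imp_n$.
Hence $\{n : \Spec \equiv \Imp_n\}$ separates $\Acc$ from $\Rej$, and is undecidable. The four equivalences $\approx_x$ lie in the interval by Theorem~\ref{th-rt}. They are recursively
enumerable, so for them this set is $\Sigma^0_1$-complete.
\fine
\end{theorem}

The intermediate nets used in Proposition~\ref{prop-acc}, including those built by Lemma~\ref{lem-fusion}, obey the same restrictions.
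So nothing is gained by defining $\approx_p$ within the class of safe nets only. Moreover, no computable function of $N_1$ and $N_2$ bounds the size of the
smallest witnesses in Theorem~\ref{th-span}, because such a bound would make $\approx_p$ decidable by exhaustive search.

Place bisimulations are also used to shrink nets \cite{AS92,SS00}, and so is the removal of dead transitions. The next theorem shows that the best reduction permitted by these
two equivalences together is out of reach. Let $|N|$ be the length of a standard binary encoding of $N$, and let $\mathit{opt}(N) = \min\{|N'| : N' \approx_p N\}$.

\begin{theorem}\label{th-min}{\bf (Minimization cannot be approximated)}
For no function $\gamma: \nat \to \nat$ is there an algorithm that, given a safe net $N$, returns a net $N'$ with $N' \sim_{rt} N$ and $|N'| \leq \gamma(\mathit{opt}(N))$.
In particular, there is none that returns such an $N'$ with $N' \approx_p N$.
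\proof
Suppose that there is one, and let $N_n'$ be its output on $\Imp_n$. Let $B$ be the maximum of $\gamma(k)$ for $k \leq |\Spec|$. The set $D = \{n : |N_n'| \leq B\}$ is decidable, and it contains
$\Acc$ by Proposition~\ref{prop-acc}. For distinct $n, n' \in \Rej$, Proposition~\ref{prop-rej} gives $w_n \in \RT(\Imp_{n'}) \setminus \RT(\Imp_n)$, and so $N_n' \not\sim_{rt} N_{n'}'$.
Only finitely many encodings have length at most $B$, hence $D \cap \Rej$ is finite. Then $D \setminus \Rej$ is a decidable set separating $\Acc$ from $\Rej$, which is impossible.
\fine
\end{theorem}

%
\section{Place Bisimilarity up to State Graphs}\label{sec-graph}
%

A dead transition is not the only difference between two nets that shows up at unreachable markings alone. Another is a test for a token that is always present when it is tested.
One may therefore ask that nets with the same state graph be equivalent. We ask this only for sequential nets, where it is compatible with $\sim_{fc}$ and $\sim_{hhp}$,
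because the events of every process are totally ordered. And we ask it only for state graphs that are equal, with the very same markings as nodes.

\begin{theorem}\label{th-graph}
Let $\equiv$ be an equivalence on nets that contains $\sim_p$, relates any two sequential nets with the same places and the same state graph, and relates only nets with the same traces.
Then $\equiv$ is undecidable, already on sequential nets with at most two unbounded places.
\proof
We apply Jan\v{c}ar's construction \cite{Jan95} to the machine of Lemma~\ref{lem-machine}. The places are two counters $z_1, z_2$ and the {\em control} places $(q, \beta)$, for $q \in Q$ and $\beta \in \{0,1\}$.
Whenever $\delta(q, \sigma, \tau) = (q', d_1, d_2)$, let $u = \sigma \cdot z_1 \oplus \tau \cdot z_2$ and $v = (\sigma + d_1) \cdot z_1 \oplus (\tau + d_2) \cdot z_2$. For each $\beta$, take the transitions
\[
\begin{array}{rcll}
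(q, \beta) \oplus u & \deriv{[q,\sigma,\tau]} & (q', \beta) \oplus v \\
(q, \beta) \oplus u \oplus z_1 & \deriv{[q,\sigma,\tau]} & (q', 1 - \beta) \oplus v \oplus z_1 & \quad \mbox{if } \sigma = 0 \\
(q, \beta) \oplus u \oplus z_2 & \deriv{[q,\sigma,\tau]} & (q', 1 - \beta) \oplus v \oplus z_2 & \quad \mbox{if } \tau = 0,
\end{array}
\]
and call the first one {\em plain}. Add the transition $(\qrej, 0) \deriv{\lab{last}} \theta$. Let $J(n, \beta)$ be this net with the initial marking $(\qin, \beta) \oplus n \cdot z_1$.
There is never more than one control token, and every transition consumes it. So the net is sequential, and only $z_1$ and $z_2$ can be unbounded.

For $n \in \Acc \cup \Rej$, let $(q_t, i_t, j_t)$, for $t = 0, \ldots, k$, be the run from $(\qin, n, 0)$, and let $\ell_t = [q_t, \sg(i_t), \sg(j_t)]$.
For $t < k$, the only $\ell_t$-labeled transition enabled at $(q_t, \beta) \oplus i_t \cdot z_1 \oplus j_t \cdot z_2$ is the plain one.
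Hence, if $n \in \Rej$, the word $\ell_0 \ldots \ell_{k-1}\, \lab{last}$ is a trace of $J(n, 0)$ but not of $J(n, 1)$, and $J(n, 0) \not\equiv J(n, 1)$.

Now let $n \in \Acc$. Build $J'(n, \beta)$ from $J(n, \beta)$ as follows. Add new control places $s_0, \ldots, s_k$, and take $s_0 \oplus n \cdot z_1$ as the initial marking.
For each $t$ and each transition that consumes $(q_t, \beta)$, add a copy that consumes $s_t$ instead. In the copy for $s_t$ of the plain transition labeled $\ell_t$, also replace the produced
token $(q_{t+1}, \beta)$ by $s_{t+1}$. The new net is still sequential. The function that sends $s_t$ to $(q_t, \beta)$ and fixes the old places has a graph satisfying (T), so $J'(n, \beta) \sim_p J(n, \beta)$.

By induction on $t$, the only reachable marking of $J'(n, \beta)$ that contains $s_t$ is $m_t = s_t \oplus i_t \cdot z_1 \oplus j_t \cdot z_2$. As no $q_t$ is $\qrej$, the edges leaving $m_t$ are exactly the following.
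\begin{itemize}
\item If $t < k$, one edge labeled $\ell_t$, to $m_{t+1}$.
\item For each label $[q_t, \sigma, \tau] \neq \ell_t$ with $\sigma \leq \sg(i_t)$, $\tau \leq \sg(j_t)$ and $\delta(q_t, \sigma, \tau) = (q', d_1, d_2)$, two edges, to
$(q', \beta') \oplus (i_t + d_1) \cdot z_1 \oplus (j_t + d_2) \cdot z_2$ for $\beta' = 0$ and $\beta' = 1$. Indeed, such a label declares some nonempty counter to be zero, so both the plain transition and one that changes the bit are enabled.
\end{itemize}
This description does not depend on $\beta$. Neither do the edges leaving the other reachable markings, which use only old transitions.
So $J'(n, 0)$ and $J'(n, 1)$ have the same places and the same state graph, and
\[
J(n, 0) \sim_p J'(n, 0) \equiv J'(n, 1) \sim_p J(n, 1).
\]
Hence $\{n : J(n, 0) \equiv J(n, 1)\}$ separates $\Acc$ from $\Rej$, and is undecidable.
\fine
\end{theorem}

%
\section{Conclusion and Future Research}\label{sec-conc}
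%

The sensitivity of place bisimilarity to unreachable behavior is tied to its decidability. An equivalence that contains $\sim_p$ cannot at once be decidable, ignore dead transitions and
preserve reversible traces, not even on safe nets. There, any two of these three properties can be had together: $\sim_p$ lacks only the second, $\sim_{cn}$ only the third, and $\approx_p$ only the first.
Van Glabbeek \cite{G15} formalizes his requirement by asking that nets with isomorphic unfoldings be equivalent. This implies that dead transitions are ignored, so Theorem~\ref{th-main} applies to that
formalization as well. Theorem~\ref{th-graph} dispenses with reversibility, at the price of unbounded nets and of a different requirement.

Restricting the place bisimulation game to the markings that matter is an old idea. Olderog's strong bisimilarity \cite{Old} considers reachable markings of safe nets, and is not transitive \cite{ABS91}.
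Schnoebelen and Sidorova \cite{SS00} study place bisimulations relative to a set of relevant markings. It is also known to be undecidable whether two places of a general net can be
interchanged in all markings without affecting interleaving bisimilarity (see \cite{QP95,SS00,LBJ22}). That is a semantic condition on one fusion; in our setting each single step is decidable,
and undecidability comes from composing the steps. The proof of Theorem~\ref{th-span} follows the pattern of composing spans of open maps by pullbacks \cite{JNW96}, and its
second condition resembles the existence of a common finite cover of two graphs, which is decidable by Leighton's theorem \cite{Lei82}.

Some questions remain. We do not know the least number of tokens for which $\approx_p$ is undecidable. Nor do we know whether it is decidable on free-choice nets, which include the nets of
Corollary~\ref{cor-bpp} but not our grid nets. Finally, neither of our undecidability theorems applies to $\sim_{cn}$, so they do not exclude an equivalence that is decidable on all finite nets,
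contains $\approx_p$ and is sound for forward behavior only.

\end{document}
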